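# LASSO, Iterative Feature Selection and the Correlation Selector: Oracle inequalities from monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a single short proof of Alquier's oracle inequalities for the Correlation Selector and, on an orthogonal dictionary, for the LASSO, the Dantzig selector and Iterative Feature Selection. The proof applies a nondecreasing function to the inequalities that define the confidence region. This one step identifies the estimators and bounds their error, with the original constants. The published bound on the prediction loss of the Correlation Selector is false as printed. We give a counterexample, and prove the bound after changing one scalar product in its hypothesis. We also settle how this estimator should be defined when the Gram matrix is singular.

## 1. Introduction

### 1.1. The regression problem

The data are $n$ pairs $(X_i,Y_i)$, where $Y_i=f(X_i)+\xi_i$ and the noise is centered with finite variance. The unknown function $f$ is estimated by a combination $\sum_j\alpha_jf_j$ of given functions $f_1,\dots,f_m$. No relation between $m$ and $n$ is imposed.

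### 1.2. Deterministic and random design

Errors are measured in $L^2(\mu)$. For a deterministic design, $\mu$ is the empirical measure of the $X_i$. For a random design, it is their common law, which is taken to be known. The argument is the same in both cases.

### 1.3. General notations

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean scalar product and norm on $\mathbb R^m$, and $(e_j)$ for the canonical basis. Let $M=(\int f_jf_k\,d\mu)_{j,k}$ be the Gram matrix, normalized by $M_{jj}=1$. Following [1], put
$$
\langle\alpha,\beta\rangle_{GN}=\langle\alpha,M\beta\rangle,\qquad
\|\alpha\|_{GN}^2=\langle\alpha,M\alpha\rangle,\qquad
\|\alpha\|_{CS}=\|M\alpha\|.
$$
The target $\overline\alpha$ is a minimizer of $\int(f-\sum_j\alpha_jf_j)^2d\mu$. The true and empirical correlations are
$$
b_j=\langle\overline\alpha,e_j\rangle_{GN},\qquad
\tilde\alpha_j=\frac1n\sum_{i=1}^nf_j(X_i)Y_i .
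$$
Thus $b=M\overline\alpha$.

### 1.4. Previous works and organization of the paper

Alquier [1] describes the LASSO of Tibshirani [7], the Dantzig selector of Candès and Tao [4], and Iterative Feature Selection (IFS) as projections on confidence regions. For the LASSO, this form goes back to Osborne, Presnell and Turlach [6]. He also introduces a new estimator of the same type, the Correlation Selector. His main results are two oracle inequalities: Theorem 3.4 of [1] for the Correlation Selector, and Theorem 3.2 for the other three estimators on an orthogonal dictionary.

The closest earlier work is that of Donoho [5]. He showed that when the noise is bounded by the threshold $s$, soft thresholding shrinks a coordinate $v$ and estimates it with error at most $\min(|v|,2s)$. This estimate is the inequality in Lemma 2.1 below, and we claim no novelty for it. Later, Alquier and Hebiri [2] studied related estimators by the restricted eigenvalue method of Bickel, Ritov and Tsybakov [3]. Their bounds require a condition on the design and do not contain the two theorems above.

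The proofs in [1] are elementary. Each of them solves the defining programs coordinate by coordinate, bounds the error on a set $S$ by the triangle inequality, and bounds it outside $S$ by minimality and an implicit comparison of signs. Here these three steps are replaced, for both theorems together, by the single line (2.2). The saving comes from writing this line at an arbitrary point of the confidence region. It then solves the programs as well as bounding the error. No outside result is needed.

Theorem 3.2 of [1] is proved exactly as stated. Two points must be made about Theorem 3.4.

- The Correlation Selector is described in [1] both by a program and by a linear system, and the proof there uses the system. The two descriptions agree when the system is solvable. We prove the first inequality of the theorem in that case, and extend it to every dictionary by solving the system in the least squares sense. For the program, the inequality can fail when the system has no solution.
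- The second inequality of the theorem is false under its printed hypothesis. We prove the same bound under a corrected hypothesis.

Section 2 contains the monotonicity argument, and Section 3 states the oracle inequalities. Section 4 gives the counterexamples. Section 5 concludes, and the proof of the theorem is completed in Section 6.

## 2. Thresholding on the confidence region

### 2.1. Additional notations and hypothesis

Fix $\varepsilon\in[0,1]$ and numbers $r_j=r(j,\varepsilon)\ge0$, which may depend on the data. Consider the box
$$
B=\{v\in\mathbb R^m:\ |v_j-\tilde\alpha_j|\le\sqrt{r_j}\ \text{ for all } j\}.
$$

**Hypothesis (CRA).** $P(b\in B)\ge1-\varepsilon$.

This is the confidence region assumption of [1], since the $GN$-projection of $\overline\alpha$ on the line $\mathbb Re_j$ is $b_je_j$. The confidence regions of [1] and their intersection are
$$
\mathcal{CR}_j=\{\alpha:\ |(M\alpha)_j-\tilde\alpha_j|\le\sqrt{r_j}\},\qquad
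\mathcal{CR}=\{\alpha:\ M\alpha\in B\}.
$$

Let $T_s(t)=\operatorname{sgn}(t)(|t|-s)_+$, and let $U$ be the vector with coordinates $u_j=T_{\sqrt{r_j}}(\tilde\alpha_j)$. The function $T_s$ is odd and nondecreasing. It moves each point by at most $s$, so $U\in B$.

### 2.2. The monotonicity argument

**Lemma 2.1.** *For every $v\in B$ and every $j$,*
$$
|v_j|-|u_j|\;=\;|v_j-u_j|\;\le\;\min\bigl(|v_j|,\,2\sqrt{r_j}\bigr).\tag{2.1}
$$

*Proof.* Put $s=\sqrt{r_j}$. As $T_s$ is odd, we may assume $v_j\ge0$. Applying $T_s$ to $v_j-s\le\tilde\alpha_j\le v_j+s$ gives
$$
(v_j-2s)_+\;\le\;u_j\;\le\;v_j,\tag{2.2}
$$
which is (2.1). ∎

The equality in (2.1) shows that $|v_j|>|u_j|$ unless $v_j=u_j$. Hence
$$
U\text{ is the unique minimizer on }B\text{ of }\|\cdot\|,\text{ and also of }\|\cdot\|_1.\tag{2.3}
$$
When $b\in B$, the inequality in (2.1) can be taken at $v=b$. Squaring and summing gives
$$
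\|U-b\|^2\le R,\qquad
R:=\sum_{j=1}^m\min(b_j^2,4r_j)=\min_{S\subset\{1,\dots,m\}}\Bigl[\sum_{j\notin S}b_j^2+4\sum_{j\in S}r_j\Bigr].\tag{2.4}
$$

## 3. Particular cases and oracle inequalities

### 3.1. The LASSO, the Dantzig selector and IFS

As in [1], the LASSO $\hat\alpha^L$ minimizes $\|\alpha\|_{GN}$ on $\mathcal{CR}$, and the Dantzig selector $\hat\alpha^{DS}$ minimizes $\|\alpha\|_1$ on $\mathcal{CR}$. The estimator $\hat\alpha^{IFS}$ is obtained from $0$ by finitely many successive $GN$-projections on the sets $\mathcal{CR}_j$. We use it only for orthogonal dictionaries, and allow any order in which every index occurs.

### 3.2. The Correlation Selector

We take any
$$
\hat\alpha^{CS}\in\arg\min_{\alpha\in\mathbb R^m}\|M\alpha-U\|.\tag{3.1}
$$
Suppose that the system $M\alpha=U$ is solvable, as it always is for invertible $M$. Then (3.1) gives its solutions, and by (2.3) these are exactly the minimizers of $\|\alpha\|_{CS}$ on $\mathcal{CR}$. So (3.1) agrees with both descriptions in [1] whenever they agree with each other.

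### 3.3. Oracle inequalities

**Theorem 3.1.** *Assume (CRA). The following statements hold on the event $\{b\in B\}$, hence simultaneously with probability at least $1-\varepsilon$.*

*(i) For every dictionary,*
$$
\|\hat\alpha^{CS}-\overline\alpha\|_{CS}^2\le R=\min_S\Bigl[\sum_{j\notin S}\langle\overline\alpha,e_j\rangle_{GN}^2+4\sum_{j\in S}r(j,\varepsilon)\Bigr].
$$

*(ii) If the dictionary is orthogonal, then $\hat\alpha^{IFS}=\hat\alpha^L=\hat\alpha^{DS}=U$ (this holds for every sample), and*
$$
\|\hat\alpha^L-\overline\alpha\|_{GN}^2\le\min_S\Bigl[\|\overline\alpha_S-\overline\alpha\|_{GN}^2+4\sum_{j\in S}r(j,\varepsilon)\Bigr],
$$
*where $\overline\alpha_S$ is the best $GN$-approximation of $\overline\alpha$ supported in $S$.*

*(iii) Suppose that, for some $D>0$, we have $\|\alpha\|_{GN}\ge D\|\alpha\|$ on*
$$
\mathcal E'=\{\alpha:\ \text{for all }j,\ \ b_j=0\Rightarrow\langle\alpha,e_j\rangle_{GN}=0\}.
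$$
*Then $\|\hat\alpha^{CS}-\overline\alpha\|_{GN}^2\le R/D^2$.*

The proof is in Section 6. Part (ii) is Theorem 3.2 of [1], and part (i) is the first inequality of Theorem 3.4. Part (iii) is the second inequality of that theorem, with $\mathcal E'$ in place of the printed set
$$
\mathcal E=\{\alpha:\ \text{for all }j,\ \ b_j=0\Rightarrow\langle\alpha,e_j\rangle=0\}.
$$

## 4. Counterexamples

### 4.1. Description of the examples

This section justifies the two departures from [1]. It plays no part in the proof.

Take a deterministic design with two distinct points. We identify a function $g$ with the vector $(g(X_1),g(X_2))/\sqrt2$, so that $L^2(\mu)$ is the Euclidean plane. Let the noise be zero. Then $\tilde\alpha=b$, and (CRA) holds for all $r_j\ge0$ and all $\varepsilon$. Each failure below has probability one.

### 4.2. The printed hypothesis is not sufficient

Let $m=2$ and $0<\rho<1$, and take
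$$
f_1=(1,0),\qquad f_2=(\rho,\sqrt{1-\rho^2}),\qquad f=f_1-\rho f_2,\qquad r_1=r_2=1.
$$
Then $\overline\alpha=(1,-\rho)$ and $b=(1-\rho^2,0)$. Thus $\mathcal E=\mathbb Re_1$, and the printed hypothesis holds with $D=1$. Since $U=0$ and $M$ is invertible, $\hat\alpha^{CS}=0$ under either description. However,
$$
\|\hat\alpha^{CS}-\overline\alpha\|_{GN}^2=1-\rho^2>(1-\rho^2)^2=R/D^2 .
$$
The ratio of the two sides is unbounded as $\rho\to1$, so no larger absolute constant repairs the statement. The example also works with any centered noise bounded by $\rho^2$. In that case $|\tilde\alpha_j-b_j|\le\rho^2$, so we still have $b\in B$ and $U=0$.

### 4.3. The program cannot replace the system

Let $m\ge27$, and take
$$
f_1=(1,0),\quad f_2=(\tfrac35,\tfrac45),\quad f_3=\dots=f_m=(0,1),\quad f=5mf_1,\quad r_j=1.
$$
Then $b=(5m,3m,0,\dots,0)$ and $R=8$. The range of $M$ consists of the vectors $(p,q,y,\dots,y)$ with $y=(5q-3p)/4$. Write $M(\overline\alpha-\alpha)$ in this form. Minimizing $\|\alpha\|_{CS}^2$ on $\mathcal{CR}$ amounts to minimizing
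$$
F(p,q)=(5m-p)^2+(3m-q)^2+(m-2)y^2
$$
subject to $|p|,|q|,|y|\le1$. The point $p=q=1$, where $y=1/2$, is feasible. At this point
$$
\partial_pF=-2(5m-1)-\tfrac34(m-2)<0,\qquad
\partial_qF=-2(3m-1)+\tfrac54(m-2)<0.
$$
By convexity it is the unique minimizer. Every solution $\alpha$ of the program therefore satisfies
$$
\|\alpha-\overline\alpha\|_{CS}^2=2+\frac{m-2}{4}>8=R.
$$

*Remark 4.1.* We make no use of Theorem 2.3 of [1], which asserts that projecting on a confidence region, for an arbitrary distance, never increases the distance to $\overline\alpha$. For $\|\cdot\|_{GN}$ this is the classical property of Hilbert projections, but it fails for $\|\cdot\|_1$. Take the dictionary of Subsection 4.2 with $f=f_1$ and $r_2=\rho^2/4$. The $\ell_1$-projection of $0$ on $\mathcal{CR}_2$ is $(0,\rho/2)$. Its $\ell_1$-distance to $\overline\alpha=e_1$ is $1+\rho/2>1$.

## 5. Conclusion

### 5.1. Comments on the results

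In the coordinates $M\alpha$ the confidence region is a box. The thresholded vector $U$ lies, coordinate by coordinate, between $0$ and every point of this box. Both the form of the estimators and their oracle inequalities come from this fact. Nothing is lost in (2.4): it is an equality when $\tilde\alpha_j=b_j-\operatorname{sgn}(b_j)\sqrt{r_j}$ for all $j$.

### 5.2. Extension

The prediction loss can also be bounded with no hypothesis on the dictionary. Let $M^+$ be the Moore–Penrose inverse of $M$ and let $J=\{j:b_j\ne0\}$. Let $\Lambda$ be the largest eigenvalue of the $J\times J$ block of $M^+$, with $\Lambda=0$ if $J$ is empty. On $\{b\in B\}$, the vector $w=U-b$ is supported in $J$ by (2.1). Since $M(\hat\alpha^{CS}-\overline\alpha)=MM^+w$, (2.4) gives
$$
\|\hat\alpha^{CS}-\overline\alpha\|_{GN}^2=\langle w,M^+w\rangle\le\Lambda R .
$$
For invertible $M$, no smaller constant depending only on $M$ and $J$ is possible. Indeed, with zero noise and $r_j=b_j^2$, we have $U=0$ and $R=\|b\|^2$, while the loss is $\langle b,M^{-1}b\rangle$. The supremum of the ratio over vectors $b$ with support $J$ is $\Lambda$.

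## 6. Proof of Theorem 3.1

Assume $b\in B$, and put $h=\hat\alpha^{CS}-\overline\alpha$.

(i) Let $\Pi$ be the Euclidean projection on the range of $M$. By (3.1), $M\hat\alpha^{CS}=\Pi U$. As $\Pi b=b$, (2.4) gives
$$
\|h\|_{CS}^2=\|\Pi(U-b)\|^2\le R .
$$

(ii) Here $M=I$ and $\mathcal{CR}=B$, so $\hat\alpha^L=\hat\alpha^{DS}=U$ by (2.3). The projection on $\mathcal{CR}_j$ changes only the $j$-th coordinate. It sends the value $0$ to $u_j$, by (2.1), and leaves the value $u_j$ fixed. Hence $\hat\alpha^{IFS}=U$ in any order. None of this uses $b\in B$. The inequality is (2.4), because $b=\overline\alpha$ and $\|\overline\alpha_S-\overline\alpha\|_{GN}^2=\sum_{j\notin S}b_j^2$.

(iii) Since $\ker M\subset\mathcal E'$, the hypothesis makes $M$ invertible, so $Mh=U-b$. By (2.1), $|(Mh)_j|\le|b_j|$ for all $j$, so $h\in\mathcal E'$. We finish with the Cauchy–Schwarz step usual in restricted eigenvalue arguments [3]:
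$$
\|h\|_{GN}^2=\langle h,U-b\rangle\le\|h\|\sqrt R\le\frac{\sqrt R}{D}\,\|h\|_{GN}.
$$
Thus $\|h\|_{GN}^2\le R/D^2$. ∎
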